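# Why do wide PINNs converge at every PDE order? A short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Park and Kang showed that gradient flow drives the loss of a wide two-layer physics-informed neural network (PINN) with ReLU$^p$ activation to zero at an exponential rate. Their theorem covers linear PDEs of any order, with or without variable splitting. This paper gives a short, self-contained proof of the full theorem, including positivity of the limiting Gram matrix. The main observation is that the least singular value of the feature matrix satisfies a one-sided Lipschitz bound on the whole parameter space, even though the features grow polynomially. One monotone quantity then controls the Gram matrix for all time, and the weights never have to be confined near their initial values. The resulting width condition is smaller than the original one in every factor.

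## 1 Introduction

PINNs solve a partial differential equation (PDE) by minimizing its squared residuals at finitely many points. The loss is nonconvex and contains derivatives of the network, so one expects the width needed for successful training to depend on the order of the equation.

Song, Park and Kang [13, Theorem 4.3] quantified this dependence. Consider a linear PDE of order $k$ in dimension $d$, possibly rewritten as a system of order $|\xi|\le k$. Their theorem states that, with probability at least $1-\delta$, gradient flow (GF) converges exponentially once the width satisfies

$$m>C\binom{d+k}{d}^{6}\binom{d+|\xi|}{d}^{8}p^{7|\xi|+4}\,2^{6p}\Big(\log\frac{md}{\delta}\Big)^{4p}.\tag{1}$$

Their proof estimates each block of a Gram matrix and its derivatives. It then shows by an exit-time argument that every hidden and output weight stays in a small ball. This takes several hundred numbered formulas.

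We show that no confinement is needed. Each neuron adds a positive semidefinite term to the Gram matrix, so a neuron that travels far can at worst lose its own contribution. This gives a lower bound valid for *all* weights. Along the flow, that bound integrates to

$$\lambda_{\min}(G(t))\ \ge\ \lambda_{\min}(G(0))-\frac{2H}{\sqrt m}\,\|\boldsymbol e(0)\|,$$

where $G$ is the Gram matrix, $\boldsymbol e$ is the residual vector, and $H$ is polylogarithmic in $m$. A single Hoeffding estimate controls both terms on the right.

### 1.1 Related Work

**Gradient Descent for PINNs** The scheme of [13] goes back to Du et al. [1] and was adapted to PINNs by Gao et al. [3]. Xu et al. [15] improved the width and step size for the heat equation, and Jin and Wu [6] treated stochastic gradients for the Poisson equation. Zhao and Luo [16] handled a class of higher-order operators with $\tanh$ activation.

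Closest in form to this paper is the work of Lyu [8]. It treats all constraints as rows of one feature matrix, as we do, and relates positivity to independence of the rows. It assumes a smooth activation and compactly supported initialization, so it does not yield (1). The proofs in [6, 8, 13, 15] all confine each neuron to a ball. Positivity for ReLU$^p$ at distinct points has also been proved by Jin and Wu; see the account in [7], which gives eigenvalue bounds for the Poisson equation.

**Origins of the Tools** Using only the output-layer Gram matrix follows Nguyen [9] and [13]. Comparing arc length with the decrease of the residual is the classical Polyak–Łojasiewicz argument [12], used for wide networks in [10, 14]. The condition it produces here has the familiar Newton–Kantorovich form. The fact that few neurons can move far in a Euclidean ball is used in [11] to count changes of ReLU activation patterns. Integrating out the bias to turn ridge functions into exponentials is a variant of the Fourier arguments of universal approximation theory [5]. We add the global bound of Lemma C.1 and the resulting proof without localization.

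### 1.2 Main Contributions

- We prove the main theorem of [13] without estimating any gradient with respect to the hidden weights, without bounding the output weights during training, and without an exit time.
- We prove positivity of the limiting Gram matrix by one integral, in place of an analysis of the kinks of the activation and an induction over splitting levels.
- We lower every exponent in (1). Without splitting, for example, $\binom{d+k}{d}^{14}$ becomes $\binom{d+k}{d}^{4}$.

## 2 Mathematical Setup

**Linear PDEs** The setting is that of [13]. On a domain $\Omega\subset\mathbb R^d$, with $k\ge1$, consider

$$\mathcal N[u]=\sum_{|\alpha|\le k}a_\alpha\partial^\alpha u=f\ \text{ in }\Omega,\qquad \mathcal B[u]=\sum_{|\alpha|\le1}\tilde a_\alpha\partial^\alpha u=g\ \text{ on }\partial\Omega .$$

Write $y=(x,\tfrac12)$ and assume $\|y\|\le1$ on $\bar\Omega$. Vector norms are Euclidean.

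Fix collocation points $x_1,\dots,x_{n_o}\in\Omega$ and $\tilde x_1,\dots,\tilde x_{n_b}\in\partial\Omega$. The points are distinct, $\mathcal N$ has a nonzero coefficient at each $x_i$, and $\mathcal B$ has one at each $\tilde x_j$. Such nondegeneracy is also used in [13, proof of Proposition C.3], and Proposition 3.1 below is false without it.

**Networks and Loss** For an integer $p\ge k+1$ and a weight $\nu>0$, let

$$\phi(x)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,(w_r^\top y)_+^p,$$

$$\mathcal L=\frac1{2n_o}\sum_i\big(\mathcal N[\phi]-f\big)(x_i)^2+\frac{\nu}{2n_b}\sum_j\big(\mathcal B[\phi]-g\big)(\tilde x_j)^2 .$$

Thus $\mathcal L=\frac12\|\boldsymbol e\|^2$, where $\boldsymbol e$ lists the weighted residuals. The Gram matrix of the output layer is $G=(\partial\boldsymbol e/\partial\boldsymbol v)(\partial\boldsymbol e/\partial\boldsymbol v)^\top$.

**Gradient Flow** The parameters $\theta=(\boldsymbol w,\boldsymbol v)$ start with independent entries, standard Gaussian in $\boldsymbol w$ and uniform on $\{\pm1\}$ in $\boldsymbol v$. A GF is a locally absolutely continuous curve with $\dot\theta=-\nabla\mathcal L(\theta)$ for almost every $t$.

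At the smallest admissible $p$ the loss has kinks. We then compute $\nabla\mathcal L$ by the chain rule, allowing any slope in $[0,1]$ for ReLU at zero. A GF exists for all $t\ge0$, and every GF satisfies

$$\frac{d}{dt}\mathcal L(\theta(t))=-\|\dot\theta(t)\|^2\quad\text{for almost every }t.\tag{2}$$

These standard facts are justified in Appendix B. Our results hold for every GF.

## 3 PDE Order and the Convergence of PINNs

We first state the results for a single network. Let $G^\infty$ be the expectation of $G$ at initialization, and let $\lambda_0$ be its least eigenvalue.

**Proposition 3.1** (Special Case)**.** *The matrix $G^\infty$ does not depend on $m$, and $\lambda_0>0$.*

**Theorem 3.2** (Special Case)**.** *Let $0<\delta\le\frac13$, and let $C$ be the constant (5) below. If*

$$m\ge C\binom{d+k}{d}^4p^{4k}\,2^{4p}\Big(\log\frac m\delta\Big)^{2p+2},$$

*then with probability at least $1-\delta$, every GF satisfies $\mathcal L(\theta(t))\le\exp(-\lambda_0t)\,\mathcal L(\theta(0))$ for all $t\ge0$.*

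Both statements are the case $L=0$ of the next section.

## 4 Convergence under Variable Splitting

### 4.1 Variable Splitting

**Auxiliary Networks** Fix integers $0=\xi_0<\dots<\xi_{L+1}=k$. Put $\Delta\xi_\ell=\xi_\ell-\xi_{\ell-1}$ and $|\xi|=\max_\ell\Delta\xi_\ell$, and now assume only $p\ge|\xi|+1$. Let $\mathcal A$ be the set of multi-indices $\alpha\in\mathbb N_0^d$ with $|\alpha|\in\{\xi_0,\dots,\xi_L\}$. For $|\alpha|=\xi_\ell$, the derivative $\partial^\alpha u$ is represented by

$$\phi_\alpha(x)=\frac1{\sqrt m}\sum_{r=1}^m v_{r,\alpha}\,(w_{r,\ell}^\top y)_+^p .$$

**The Lower-order System** The operator $\mathcal N$ is rewritten as

$$\hat{\mathcal N}[\phi]=\sum_{\ell=0}^L\ \sum_{|\alpha|=\xi_\ell}\ \sum_{|\beta|\le\Delta\xi_{\ell+1}}\hat a_{\alpha,\beta}\,\partial^\beta\phi_\alpha,\qquad\text{where }\ \hat{\mathcal N}\big[(\partial^\alpha u)_{\alpha\in\mathcal A}\big]=\mathcal N[u].$$

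The loss is $\mathcal L=\frac12\|\boldsymbol e\|^2$, where $\boldsymbol e$ lists the PDE, matching and boundary residuals

$$\frac{(\hat{\mathcal N}[\phi]-f)(x_i)}{\sqrt{n_o}},\qquad \sqrt{\frac{\nu_\ell}{n_o}}\,(\partial^\beta\phi_\alpha-\phi_{\alpha+\beta})(x_i),\qquad\sqrt{\frac\nu{n_b}}\,(\mathcal B[\phi_0]-g)(\tilde x_j).\tag{3}$$

The matching residuals have weights $\nu_\ell>0$ and range over $1\le\ell\le L$, $|\alpha|=\xi_{\ell-1}$ and $|\beta|=\Delta\xi_\ell$. The initialization, the GF, $G$, $G^\infty$ and $\lambda_0$ are defined as before.

### 4.2 Analysis

**Proposition 4.1** (General Case)**.** *The matrix $G^\infty$ does not depend on $m$, and $\lambda_0>0$.*

The number of pairs $(\alpha,\beta)$ with $\alpha\in\mathcal A$ and $|\beta|\le|\xi|$ is

$$Q=|\mathcal A|\binom{d+|\xi|}{d}\le\binom{d+k}{d}\binom{d+|\xi|}{d}.\tag{4}$$

Let $a_{\max}$ bound all $|\hat a_{\alpha,\beta}|$ and $|\tilde a_\alpha|$ at the collocation points, and let $\nu_{\max}=\max\{1,\nu,\nu_1,\dots,\nu_L\}$. Let $b$ be the vector of data terms in (3), so that $\|b\|^2=\frac1{n_o}\sum_if(x_i)^2+\frac\nu{n_b}\sum_jg(\tilde x_j)^2$. Set

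$$n=n_o+n_b,\qquad A=2\sqrt{\nu_{\max}(1+a_{\max}^2)},\qquad C=3n+\frac{64A^4(5+2\|b\|)^2}{\lambda_0^2}.\tag{5}$$

**Theorem 4.2** (General Case)**.** *Let $0<\delta\le\frac13$. If*

$$m\ge C\,Q^4p^{4|\xi|}\,2^{4p}\Big(\log\frac m\delta\Big)^{2p+2},\tag{6}$$

*then with probability at least $1-\delta$, every GF satisfies*

$$\mathcal L(\theta(t))\le\exp(-\lambda_0t)\,\mathcal L(\theta(0))\qquad\text{for all }t\ge0 .$$

*If also $\delta\le\exp(-\|b\|^2/4)$, the factor $5+2\|b\|$ in (5) may be replaced by $7$.*

Both proofs are in Appendix C.

**Recovery of the Original Theorem** By (4) and $2p+2\le4p$, condition (1) implies (6). Hence Theorem 4.2 contains [13, Theorems 3.2 and 4.3], with the same rate. The constant in [13] is a function of $a_{\max},\nu_{\max},n_o,n_b,\lambda_0$; see the line before its formula (504). For small $\delta$, which is the range considered there, ours depends on the same quantities. In both papers, this is the sense in which $C$ is independent of $d,k,|\xi|$ and $p$.

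**Effect of Splitting** The finest splitting allows $p=2$, which lowers the power of the logarithm from $2k+4$ to $6$. However, it has $Q=(d+1)\binom{d+k-1}{d}\ge\binom{d+k}{d}$. The gain in $p$ suggested by (1) therefore persists in (6), while the explicit gain in $d$ does not. Both conditions are only sufficient, and $\lambda_0$ changes with the splitting.

## 5 Conclusion

The convergence theorem of [13] follows from three properties of the model. The residual is linear in the output weights, each feature is a combination of products of $p$ Lipschitz factors, and each neuron contributes a positive semidefinite term to the Gram matrix. Like the original, the result concerns continuous time and fixed collocation points. It gives no lower bound on $\lambda_0$, and we do not claim that (6) is sharp.

## A Mathematical Notations

Number all the residuals in (3) by $i=1,\dots,N$. Each is evaluated at one collocation point $x^{(i)}$ and has the form

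$$e_i=T_i[\phi]-b_i,\qquad T_i[\phi]=\sum_{\alpha\in\mathcal A,\ |\beta|\le|\xi|}c_{i\alpha\beta}\,\partial^\beta\phi_\alpha(x^{(i)}).$$

Group the $r$th units of all the networks into one *neuron*, with weights $w_r=(w_{r,0},\dots,w_{r,L})$ and $v_r=(v_{r,\alpha})_{\alpha\in\mathcal A}$. For the hidden weights $w$ of one neuron, with blocks $w^0,\dots,w^L\in\mathbb R^{d+1}$, define the $N\times|\mathcal A|$ matrix

$$\Phi_{i\alpha}(w)=\sum_\beta c_{i\alpha\beta}\,\frac{p!}{(p-|\beta|)!}\,(w^\ell)^\beta\,\big(w^\ell\cdot y^{(i)}\big)_+^{p-|\beta|},\qquad|\alpha|=\xi_\ell .\tag{7}$$

Here $(w^\ell)^\beta$ is a monomial in the first $d$ coordinates of $w^\ell$. Then

$$\boldsymbol e=\frac1{\sqrt m}\sum_r\Phi(w_r)v_r-b,\qquad G(\boldsymbol w)=\frac1m\sum_r\Phi(w_r)\Phi(w_r)^\top,\qquad\|\nabla_{\boldsymbol v}\mathcal L\|^2=\boldsymbol e^\top G\boldsymbol e.\tag{8}$$

The *basic forms* are the $J=(L+1)(d+n)$ linear functions of $w$ from which (7) is built: the first $d$ coordinates of each $w^\ell$, and $w^\ell\cdot y$ at each collocation point. Each has norm at most one. Put

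$$K_i=p^{|\xi|}\sum_{\alpha,\beta}|c_{i\alpha\beta}|,\qquad K=AQp^{|\xi|},\qquad R=2\sqrt{\log(m/\delta)},\qquad H=KR^{p+1}.$$

Call $w$ *good* if every basic form has absolute value at most $R$ at $w$. No bound on $\|w\|$ is used.

Since $\log(m/\delta)\ge1$, condition (6) gives $m\ge3nQ$ and $m\ge2^{4p}$. In all estimates below we may therefore assume

$$m\ge3nQ,\qquad R^2\ge4p.\tag{9}$$

## B Calculations

**Counting** Each interior point carries fewer than $Q$ matching residuals, because these have $\beta\ne0$. Also $Q\ge(L+1)(d+1)$. Hence $N\le nQ$ and $J\le nQ$. Summing over the three kinds of residual in (3) gives

$$\sum_iK_i^2\le p^{2|\xi|}\big(a_{\max}^2Q^2+4\nu_{\max}Q+\nu a_{\max}^2Q^2\big)\le K^2.$$

**Size of the Features** Every term of (7) is a coefficient times a product of $p$ factors, each a basic form or its positive part. In row $i$, the absolute values of these coefficients sum to at most $K_i$. Let $F_i(w)=\sum_\alpha|\Phi_{i\alpha}(w)|$. For good $w$,

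$$F_i(w)\le K_iR^p,\qquad\text{and so}\qquad\|\Phi(w)\|_F\le KR^p.\tag{10}$$

If $w$ is good and $\|w'-w\|=\varepsilon$, each factor changes by at most $\varepsilon$. Expanding the products gives

$$\|\Phi(w')-\Phi(w)\|_F\le K\big((R+\varepsilon)^p-R^p\big).\tag{11}$$

For standard Gaussian $w$, each basic form is a centered Gaussian of variance at most one. Its $4p$th moment is thus at most $(4p)^{2p}\le R^{4p}$. The Hölder and Minkowski inequalities give

$$\|F_i\|_{L^4}\le K_iR^p.\tag{12}$$

**The Flow at Kinks** The loss is a polynomial in $\theta$ and finitely many positive parts $q_+$ of linear forms $q(\theta)$. Along an absolutely continuous curve, the derivatives of $q$ and $q_+$ both vanish almost everywhere on $\{q=0\}$. The chain rule therefore holds almost everywhere, whichever slope is assigned at zero. This proves (2).

The allowed values of $-\nabla\mathcal L(\theta)$ form a nonempty compact convex set that is locally bounded and upper semicontinuous in $\theta$. A differential inclusion with such a right-hand side has a solution from every initial point, and the solution continues as long as it stays bounded [2, §7]. By (2) and Cauchy–Schwarz, $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0))$, so the GF exists for all time.

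## C Proofs

We first prove positivity. We then prove the global lower bound, integrate it along the flow, and estimate the two initial quantities that appear.

*Proof of Proposition 4.1.* By (8), $G^\infty=\mathbb E\,\Phi(w)\Phi(w)^\top$, which does not involve $m$. Suppose $z^\top G^\infty z=0$. Since $p>|\xi|$, the map $\Phi$ is continuous, so $\Phi(w)^\top z=0$ for every $w$. Collect terms over the distinct collocation points $x$:

$$\sum_iz_iT_i[\phi]=\sum_{x,\alpha,\beta}t_{x\alpha\beta}\,\partial^\beta\phi_\alpha(x).\tag{13}$$

Fix $\alpha$ with $|\alpha|=\xi_\ell$, and write $w^\ell=(\omega,2\tau)$, so that $w^\ell\cdot y=\omega\cdot x+\tau$. Integrate the identity $(\Phi(w)^\top z)_\alpha=0$ against $\exp(-\tau)\,d\tau$. Because

$$\int_{\mathbb R}(s+\tau)_+^j\exp(-\tau)\,d\tau=j!\exp(s),$$

we obtain

$$\sum_{x,\beta}t_{x\alpha\beta}\,\omega^\beta\exp(\omega\cdot x)=0\qquad\text{for all }\omega\in\mathbb R^d.$$

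The functions $\omega^\beta\exp(\omega\cdot x)$ are linearly independent. Indeed, differentiating at $\omega=0$ gives $\sum_{x,\beta}t_{x\alpha\beta}\,\partial^\beta P(x)=0$ for every polynomial $P$, and finitely many derivatives of $P$ at distinct points can be prescribed freely. Hence every coefficient in (13) is zero.

Now apply (13) to $\phi_\alpha=\partial^\alpha u$, with $u$ smooth and supported near a single collocation point. The matching rows vanish. Only the PDE or boundary row at that point remains, and it is nonzero for a suitable $u$. Thus $z$ vanishes on all PDE and boundary rows.

Each matching row contains a term $\partial^\beta\phi_\alpha(x)$ with $\beta\ne0$ that occurs in no other matching row. Hence $z=0$. $\square$

Write $\sigma(\boldsymbol w)=\lambda_{\min}(G(\boldsymbol w))^{1/2}$ and $\kappa=H/\sqrt m$.

**Lemma C.1.** *If $w_1,\dots,w_m$ are good, then for every $\boldsymbol w'$,*

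$$\sigma(\boldsymbol w')\ge\sigma(\boldsymbol w)-\kappa\|\boldsymbol w'-\boldsymbol w\|.$$

*Proof.* Let $z$ be a unit vector, let $w$ be good, and put $\varepsilon=\|w'-w\|$. We claim that

$$\|\Phi(w)^\top z\|\le\|\Phi(w')^\top z\|+H\varepsilon.\tag{14}$$

If $R\varepsilon\ge1$, the left side is at most $KR^p\le H\varepsilon$ by (10). If $R\varepsilon\le1$, then (11) and $p\le R^2/4$ give

$$\|\Phi(w')-\Phi(w)\|_F\le KR^p\big(\exp(R\varepsilon/4)-1\big)\le KR^{p+1}\varepsilon=H\varepsilon.$$

This proves (14). Apply it to each neuron and take the root mean square over $r$. By (8) and the triangle inequality,

$$\sigma(\boldsymbol w)\le\big(z^\top G(\boldsymbol w)z\big)^{1/2}\le\big(z^\top G(\boldsymbol w')z\big)^{1/2}+\kappa\|\boldsymbol w'-\boldsymbol w\|.$$

Minimize over $z$. $\square$

**Lemma C.2.** *If $w_1(0),\dots,w_m(0)$ are good, then along every GF and for all $t\ge0$,*

$$\lambda_{\min}\big(G(\boldsymbol w(t))\big)\ge\lambda_{\min}\big(G(\boldsymbol w(0))\big)-2\kappa\|\boldsymbol e(0)\|.$$

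*Proof.* We may assume that the right side is positive. Put

$$\rho(t)=\|\boldsymbol e(t)\|,\qquad\gamma(t)=\sigma(\boldsymbol w(0))-\kappa\int_0^t\|\dot\theta(s)\|\,ds .$$

Both functions are locally absolutely continuous. Lemma C.1 gives $\gamma(t)\le\sigma(\boldsymbol w(t))$, so (8) gives $\|\dot\theta\|\ge\|\nabla_{\boldsymbol v}\mathcal L\|\ge\gamma\rho$. By (2), almost everywhere,

$$-\rho\dot\rho=\|\dot\theta\|^2\ge\gamma\rho\|\dot\theta\|.$$

Hence $-\dot\rho\ge\gamma\|\dot\theta\|$. This also holds almost everywhere on $\{\rho=0\}$, where both sides vanish. Therefore

$$\frac d{dt}\big(\gamma^2-2\kappa\rho\big)=2\kappa\big(-\dot\rho-\gamma\|\dot\theta\|\big)\ge0,$$

and $\gamma(t)^2\ge\gamma(0)^2-2\kappa\rho(0)>0$. The continuous function $\gamma$ starts positive and never vanishes, so it stays positive. Thus $\sigma(\boldsymbol w(t))^2\ge\gamma(t)^2$, which gives the claim. $\square$

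**Lemma C.3.** *With probability at least $1-\delta$, all the $w_r(0)$ are good, and*

$$\|\boldsymbol e(0)\|\le2H+\|b\|,\qquad\lambda_{\min}\big(G(\boldsymbol w(0))\big)\ge\lambda_0-\frac{H^2}{\sqrt m}.$$

*Proof.* Put $\eta=2\exp(-R^2/2)=2\delta^2/m^2$. By the Gaussian tail bound, a neuron fails to be good with probability at most $J\eta\le1/m$.

Let $X$ be one of the following $N+N^2$ functions of a neuron, with the indicated bound $B$:

$$X=(\Phi(w)v)_i,\quad B=K_iR^p;\qquad\qquad X=(\Phi(w)\Phi(w)^\top)_{ij},\quad B=K_iK_jR^{2p}.$$

These satisfy $|X|\le F_i$ and $|X|\le F_iF_j$, respectively. Let $\bar X=X\,\mathbf 1_{\{w\text{ good}\}}$. Then $|\bar X|\le B$ by (10), and $\|X\|_{L^2}\le B$ by (12). Cauchy–Schwarz gives $|\mathbb EX-\mathbb E\bar X|\le B/\sqrt m$.

By Hoeffding's inequality [4], the mean of $m$ independent variables in $[-B,B]$ differs from its expectation by more than $BR/\sqrt m$ with probability at most $\eta$. Apply this to each $\bar X$, and require also that every neuron be good. By (9) and $N,J\le nQ$, the total failure probability is at most

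$$(mJ+N+N^2)\,\eta\le m^2\eta=2\delta^2\le\delta.$$

Outside the failure event, $X=\bar X$ at every neuron. Hence, for each $X$,

$$\Big|\frac1m\sum_rX\big(w_r(0),v_r(0)\big)-\mathbb EX\Big|\le\frac{2BR}{\sqrt m}.$$

Sum the squares within each family, using $\mathbb E\,\Phi(w)v=0$ and $\sum_iK_i^2\le K^2$. By (8) and $R\ge2$,

$$\|\boldsymbol e(0)+b\|\le2KR^{p+1}=2H,\qquad\|G(\boldsymbol w(0))-G^\infty\|_F\le\frac{2K^2R^{2p+1}}{\sqrt m}\le\frac{H^2}{\sqrt m}.$$

Both claims follow. $\square$

### C.1 Proof of Theorem 4.2

*Proof.* We have $H^4=16A^4Q^4p^{4|\xi|}2^{4p}(\log\frac m\delta)^{2p+2}$, so (5) and (6) give

$$\sqrt m\ge\frac{2(5+2\|b\|)H^2}{\lambda_0}.$$

On the event of Lemma C.3, Lemma C.2 and $H\ge1$ show that for all $t\ge0$,

$$\lambda_{\min}\big(G(\boldsymbol w(t))\big)\ge\lambda_0-\frac{5H^2+2H\|b\|}{\sqrt m}\ge\frac{\lambda_0}2.$$

If $\delta\le\exp(-\|b\|^2/4)$, then $\|b\|\le R\le H$. The numerator is then at most $7H^2$, so the same bound holds with $7$ in place of $5+2\|b\|$ in (5).

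Finally, (2) and (8) give, for almost every $t$,

$$\frac{d\mathcal L}{dt}=-\|\dot\theta\|^2\le-\boldsymbol e^\top G\boldsymbol e\le-\lambda_0\mathcal L .$$

Hence $\mathcal L(\theta(t))\le\exp(-\lambda_0t)\,\mathcal L(\theta(0))$ for all $t\ge0$. $\square$
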